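# A SHARP DINI CONDITION FOR MIXED COMPLEMENTARITY PROBLEMS WITH A MONOTONE JACOBIAN NEAR THE CENTRAL PATH

Claude

*Autonomous unpublished manuscript*

We study smooth, $z$-bounded mixed complementarity problems whose Jacobian is monotone, or $P_*(\kappa)$, only at the feasible points in a neighborhood of the central path. For symmetric neighborhoods with convex sections and a smooth nondecreasing clearance, we show that one such point guarantees a solution for all these problems exactly when a Dini integral converges. When it diverges, as it does for the usual neighborhoods, we construct an unsolvable problem whose feasible approximate solutions grow at the largest possible rate.

*Key words.* Interior-point methods, mixed complementarity problems, central path, local monotonicity, maximal monotonicity, counterexamples.

## 1. Introduction.

Interior trajectories lead to a solution of a complementarity problem provided that they stay bounded. For monotone problems, boundedness comes from an inequality between pairs of feasible points, which may lie far apart. A path-following method, however, sees only Jacobian matrices near the central path. In this paper we determine how large a neighborhood of the path must carry monotone Jacobians in order to force solvability.

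Let $n\ge2$ and let $H:R^{2n}_+\times R^m\to R^{n+m}$ be continuous. The problem is to find $(x,y,z)\in R^{2n}_+\times R^m$ with
$$H(x,y,z)=0,\qquad x^Ty=0. \tag{1}$$
A zero of $H$ is called feasible, and strictly feasible if $(x,y)>0$. Its gap is $x^Ty$. The standard problem has $m=0$ and $H(x,y)=y-f(x)$. The interior-point mapping is $G(x,y,z)=(x\circ y,H(x,y,z))$, where $\circ$ is the componentwise product.

Monteiro and Pang (1996, Theorem 5) proved that a strictly feasible problem is solvable under three assumptions. Two concern $z$: the mapping $H$ is injective in $z$, and it is *$z$-bounded*, meaning that $z$ stays bounded whenever $(x,y)$ and $H(x,y,z)$ do. The third is
$$H(x,y,z)=H(x',y',z')\ \Longrightarrow\ (x-x')^T(y-y')\ge0. \tag{2}$$

Our goal is to find how far (2) can be weakened for differentiable $H$. We replace it by its infinitesimal form, imposed only at the feasible points for which $x\circ y$ lies in a neighborhood $\mathcal N$ of the central ray. The answer depends on a single feature of $\mathcal N$. Let $1-\delta(t)$ be the largest share of the gap $t$ that $\mathcal N$ allows one product $x_iy_i$ to take. We call $\delta$ the *clearance*. For the neighborhoods of Definition 2, solvability is guaranteed if and only if
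$$\int_0^1\frac{\delta(t)}{t}\,dt<\infty. \tag{3}$$
Thus the decisive points are the least central ones, where one product carries almost the whole gap.

When (3) fails, we find the worst-case size of the smallest feasible point with gap $t$, up to a factor independent of $t$. For monotone Jacobians and constant clearance it is
$$t^{-(\sigma-1)/2},\qquad \sigma=(1-\delta)^{-1/2}.$$
The lower bound holds for a standard problem with a $C^\infty$ mapping $f$ whose Jacobian is a $P$-matrix everywhere. In this example $G$ is even a diffeomorphism of $R^{2n}_{++}$ onto $R^n_{++}\times R^n$. The threshold (3) is the same for $P_*(\kappa)$ Jacobians, and we obtain the exact rate for them too.

That strict feasibility implies solvability was shown by Moré (1974) for monotone mappings. McLinden (1980) and Güler (1993) treated maximal monotone operators. The class $P_*(\kappa)$ is due to Kojima et al. (1991), and nonlinear versions appear in Zhao and Isac (2000). These nonlinear results rest on conditions for pairs of points. The Jacobian condition in Monteiro and Pang (1996, Theorem 2) is pointwise, but it is imposed everywhere and is accompanied by a coercivity assumption; see also Facchinei and Pang (2003, Chapter 11). We know of no earlier determination of the region on which a Jacobian condition is needed. Unlike Theorem 5 of Monteiro and Pang, our existence theorem requires differentiability and concerns one level set of $H$.

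Several ingredients are borrowed. The variable $v=\sqrt{x\circ y}$ is that of target-following methods (Jansen et al. 1996). The estimate in §2 corresponds to a fact from relativity, that the optical metric of a Rindler wedge is hyperbolic (see Gibbons and Warnick 2009). Feasible but unsolvable problems with $P$-functions are classical (see Moré 1974). What is new in our example is the location of its nonmonotone points and its extremal growth.

In §2 we derive the basic estimate. The existence theorem is proved in §3, and the example is constructed in §4. In §5 we show that a Jacobian which is monotone on the whole strictly feasible set makes each component of that set maximal monotone in the open orthant. We also show that maximality does not yield a central path once $\kappa>0$.

## 2. A general estimate.

Throughout, $H$ is continuous, $z$-bounded, and continuously differentiable on $R^{2n}_{++}\times R^m$. We fix $\kappa\ge0$ and write $K=1+4\kappa$. The vector of ones is $e$, and $s^\pm=\max(\pm s,0)$. For $U\subseteq R^n_{++}$, let
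$$\mathcal F(U)=\{(x,y,z)\in R^{2n}_{++}\times R^m: H(x,y,z)=0,\ x\circ y\in U\}.$$

**Definition 1.** The matrix $\nabla H(x,y,z)$ has the *mixed $P_*(\kappa)$-property* if $\nabla_zH(x,y,z)$ has full column rank and every $(\xi,\eta,\zeta)$ in the null space of $\nabla H(x,y,z)$ satisfies
$$K\sum_i(\xi_i\eta_i)^+\ \ge\ \sum_i(\xi_i\eta_i)^-. \tag{4}$$
The mapping $H$ is *$\kappa$-regular on $U$* if this property holds at every point of $\mathcal F(U)$.

For $\kappa=0$, inequality (4) reads $\xi^T\eta\ge0$. It follows from (2) wherever $\nabla H$ has full row rank. For a standard problem, the property says that $\nabla f(x)$ is a $P_*(\kappa)$-matrix, which for $\kappa=0$ means positive semidefinite.

On $R^{2n}_{++}$ we use the coordinates $(v,\theta)$ given by $x_i=v_i\exp\theta_i$ and $y_i=v_i\exp(-\theta_i)$. Along any differentiable path,
$$\dot x_i\dot y_i=\dot v_i^2-v_i^2\dot\theta_i^2. \tag{5}$$
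For $v>0$ and $d\in R^n$, define
$$L_i(v,d)=\frac1{v_i}\Big(d_i+\big(d_i^2+K\textstyle\sum_{j\ne i}d_j^2\big)^{1/2}\Big).$$
This function is sublinear in $d$ and satisfies
$$0\le L_i(v,d)\le\frac1{v_i}\Big(2d_i^++\sqrt K\sum_{j\ne i}|d_j|\Big). \tag{6}$$

**Lemma 1.** *If $H$ is $\kappa$-regular on $U$, then along every $C^1$ path in $\mathcal F(U)$,*
$$\max\big(\dot x_i/x_i,\ \dot y_i/y_i\big)\le L_i(v,\dot v),\qquad i=1,\dots,n.$$

*Proof.* The velocity lies in the null space of $\nabla H$. By (4) and (5),
$$v_i^2\dot\theta_i^2-\dot v_i^2=-\dot x_i\dot y_i\le K\sum_{j\ne i}(\dot x_j\dot y_j)^+\le K\sum_{j\ne i}\dot v_j^2 .$$
The left side of the asserted inequality equals $\dot v_i/v_i+|\dot\theta_i|$, so the result follows. □

In particular, neither $x_i$ nor $y_i$ can grow while $v_i$ alone decreases. To exploit this we shall use a different path for each index $i$. The next lemma ensures that all these paths end at the same feasible point.

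**Lemma 2.** *Let $U\subseteq R^n_{++}$ be open and simply connected, and let $H$ be $\kappa$-regular on $U$. Then $\pi(x,y,z)=x\circ y$ maps each connected component $M$ of $\mathcal F(U)$ diffeomorphically onto $U$.*

*Proof.* Let $(\xi,\eta,\zeta)$ lie in the null space of $\nabla G$ at a point of $\mathcal F(U)$. Then $y\circ\xi+x\circ\eta=0$, so $\xi_i\eta_i=-y_i\xi_i^2/x_i$. Inequality (4) gives $\xi=\eta=0$, and the rank condition gives $\zeta=0$. Hence $M$ is an $n$-dimensional manifold and $\pi|_M$ is a local diffeomorphism.

Choose a complete Riemannian metric on $U$ and pull it back to $M$. Consider the paths in $M$ that start at a fixed point and have length at most a given number. Their images under $\pi$ stay in a compact subset of $U$ and have uniformly bounded Euclidean length. By Lemma 1, $x$ and $y$ are uniformly bounded above on these paths. They are then bounded away from zero, because $x\circ y$ is. By $z$-boundedness, $z$ is bounded as well.

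Since $H$ is continuous and $M$ is closed in $\mathcal F(U)$, these paths stay in a compact subset of $M$. Thus $M$ is complete. A local isometry from a complete connected Riemannian manifold to a connected one is a covering map (Kobayashi and Nomizu 1963, Chapter IV, Theorem 4.6). As $U$ is simply connected, $\pi|_M$ is a bijection. □

## 3. The existence theorem.

We first specify the neighborhoods to be considered.

**Definition 2.** A *neighborhood* is an open set $\mathcal N\subseteq R^n_{++}$ with the following properties:

(a) $\mathcal N$ is invariant under permutations of the coordinates;

(b) for each $t>0$, the section $\mathcal N_t=\{a\in\mathcal N:e^Ta=t\}$ is nonempty and convex;

(c) the clearance $\delta(t)=1-\sup\{a_1/t:a\in\mathcal N_t\}$ is a nondecreasing $C^\infty$ function of $t>0$.

Each section contains $(t/n)e$ and is relatively open. Hence $0\le\delta<1-1/n$, and the supremum in (c) is not attained.

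The two usual examples are as follows, with $t=e^Ta$ and $\mu=t/n$.

- The Euclidean neighborhood $\|a-\mu e\|<\beta\mu$, where $0<\beta\le1$, has $\delta=1-(1+\beta\sqrt{1-1/n})/n$.
- The wide neighborhood $\min_ia_i>\gamma\mu$ has $\delta=(1-1/n)\gamma$. Here $\gamma\in[0,1)$ may be any smooth nondecreasing function of $t$.

Define, for $t>0$,
$$\sigma(t)=\Big(1+\frac{K\delta(t)}{1-\delta(t)}\Big)^{1/2},\qquad \Phi(t)=\exp\int_t^1\frac{\sigma(s)-1}{2s}\,ds. \tag{7}$$
The function $\sigma$ is nondecreasing and bounded, and $\sigma-1$ lies between two positive multiples of $\delta$. Therefore $\Phi$ is bounded if and only if (3) holds.

**Theorem 1.** *Let $\mathcal N$ be a neighborhood, let $0<t_0<\bar t\le\infty$, and put $U=\{a\in\mathcal N:e^Ta<\bar t\}$. Suppose that $H$ is $\kappa$-regular on $U$ and that $\mathcal F(U)\neq\emptyset$. Then the following statements hold for each component $M$ of $\mathcal F(U)$.*

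*(a) For every $a\in U$, exactly one point of $M$ has $x\circ y=a$.*

*(b) Let $(x^0,y^0,z^0)$ be the point of $M$ with $x^0\circ y^0=(t_0/n)e$. There is a constant $C$, depending only on $n$ and $\kappa$, such that every point of $M$ with gap $t\le t_0$ satisfies*
$$(x,y)\le C\,\frac{\Phi(t)}{\Phi(t_0)}\,(x^0,y^0).$$

*(c) If (3) holds, then every sequence in $M$ whose gap tends to zero is bounded, and its accumulation points solve (1). In particular, (1) has a solution.*

*Proof.* Contracting each section to its center deforms $U$ onto an interval of the central ray. So $U$ is simply connected, and (a) follows from Lemma 2.

To prove (b), fix an index $i$ and a point of $M$ with $a=x\circ y\in\mathcal N_t$. For $\epsilon\in(0,1)$, let
$$\delta_\epsilon=(1-\epsilon)\delta+\epsilon(1-1/n),$$
and define $\sigma_\epsilon$ from $\delta_\epsilon$ as in (7). Let $b(s)$ be the vector with
$$b_i(s)=(1-\delta_\epsilon(s))s,\qquad b_j(s)=\frac{\delta_\epsilon(s)s}{n-1}\quad(j\ne i).$$
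Then $b(s)\in\mathcal N_s$. Indeed, some point of $\mathcal N_s$ has a larger $i$th coordinate. Average that point over the permutations fixing $i$. The vector $b(s)$ lies on the segment from this average to $(s/n)e$.

Let $a_k$ be a largest coordinate of $a$. Let $a'$ be obtained from $a$ by replacing both $a_i$ and $a_k$ by their mean. Then $a'\in\mathcal N_t$ and $a_i'\ge t/(2n)$. We join $(t_0/n)e$ to $a$ by a path in $U$ with four pieces:

1. the segment from $(t_0/n)e$ to $b(t_0)$;
2. the curve $b(s)$, with $s$ decreasing from $t_0$ to $t$;
3. the segment from $b(t)$ to $a'$;
4. the segment from $a'$ to $a$.

By Lemma 2, this path lifts to a path in $M$ from $(x^0,y^0,z^0)$ to the given point. We estimate $\int L_i(v,\dot v)$ on each piece. Put $C_0=(2+(n-1)\sqrt K)\sqrt{2n}$.

On the first and third pieces, the gap is a constant $s$ and $v_i\ge\sqrt{s/(2n)}$. Each $v_j$ varies monotonically in $[0,\sqrt s]$. By (6), each of these pieces contributes at most $C_0$.

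On the second piece write $v=\sqrt s\,\omega(s)$. Each $\omega_j$ is monotone with values in $[0,1]$, and $\omega_i\ge n^{-1/2}$. The velocity is $-v/(2s)-\sqrt s\,\omega'(s)$, and
$$L_i\big(v,-v/(2s)\big)=\frac{\sigma_\epsilon(s)-1}{2s}.$$
By sublinearity and (6), this piece contributes at most
$$C_0+\int_t^{t_0}\frac{\sigma_\epsilon(s)-1}{2s}\,ds.$$

The fourth piece is trivial if $k=i$. Otherwise $v_i$ decreases from $\sqrt{a_i'}$, while $v_k$ increases from the same value and $v_i\dot v_i+v_k\dot v_k=0$. Hence
$$L_i(v,\dot v)\le\sqrt K\,|\dot v_k|/v_i=\sqrt K\,|\dot v_i|/v_k,$$
and the contribution is at most $\sqrt K\le C_0$.

Applying Lemma 1 and letting $\epsilon\to0$, we obtain (b) with $C=\exp(4C_0)$.

Under (3), statement (b) bounds $(x,y)$ as the gap tends to zero, and $z$-boundedness then bounds $z$. Statement (c) follows from (a) and the continuity of $H$. □

## 4. An unsolvable problem with extremal growth.

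In this section we show that both (3) and the rate $\Phi$ are best possible. For the construction, let $\mathcal N$ be a neighborhood for which (3) fails. Then $\sigma>1$ everywhere, and $\Phi$ is a decreasing diffeomorphism of $(0,\infty)$ onto itself.

Let $J=\{2,\dots,n\}$. For $x_1>0$, put $\tau=\Phi^{-1}(x_1)$, abbreviate $\sigma(\tau)$ to $\sigma$, and define the following functions of $x_1$:
$$A=\frac1{\sigma-1},\qquad B=\sigma\tau,\qquad Q=(\sigma^2-1)\tau .$$
The function $Q$ decreases strictly from $\infty$ to $0$. Direct calculation gives
$$AQ-B=\tau,\qquad(2A+1)B=A(A+1)Q. \tag{8}$$
With $R=K\|x_J\|^2$, the core of the example is the function
$$g(x)=\frac{AR-B}{x_1}.$$

**Lemma 3.** *For $x_1>0$ and $\xi\in R^n$,*
$$\xi_1\nabla g(x)^T\xi+K\|\xi_J\|^2\ \ge\ K\Big\|\xi_J+\frac{A\xi_1}{x_1}x_J\Big\|^2+A(A+1)(Q-R)\frac{\xi_1^2}{x_1^2}. \tag{9}$$
*In particular, $\partial_1g(x)>0$ if $R\le Q$.*

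*Proof.* By (7), $x_1\tau'=-2A\tau$. Since $\sigma$ is nonincreasing as a function of $x_1$, we have $A'\ge0$ and $x_1B'\le-2AB$. Using (8),
$$x_1^2\,\partial_1g\ge(2A+1)B-AR=A^2R+A(A+1)(Q-R).$$
The right side is positive if $R\le Q$. Since $\nabla_Jg=2AKx_J/x_1$, completing the square gives (9). □

We next remove the singularity at $x_1=0$ and make the function increasing in $x_1$ everywhere. Let
$$\alpha(x_J)=\Phi\Big(1+\frac{R}{\sigma(1)-1}\Big).$$
At $x_1=\alpha(x_J)$ we have $\tau\ge1$, and hence $AR<\tau<B<AQ$. So $g<0$ and $R<Q$ there.

The sets
$$E=\{x:x_1\ge\alpha(x_J),\ R\le Q\},\qquad E'=\{x:x_1>0,\ R\ge2Q\}$$
are disjoint and closed in $R^n$. By Lemma 3, we can choose a $C^\infty$ function $\chi:R^n\to[0,1]$ that equals $1$ on $E$ and has its support in the open set $\{x:x_1>0,\ \partial_1g(x)>0\}\setminus E'$. Define $f:R^n\to R^n$ by
$$f_1(x)=g(\alpha(x_J),x_J)+\int_{\alpha(x_J)}^{x_1}\big(\chi\,\partial_1g+1-\chi\big)(s,x_J)\,ds,\qquad f_J(x)=x_J. \tag{10}$$

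This mapping is $C^\infty$ and has the following properties.

- We have $\partial_1f_1>0$ everywhere, and $f_1<0$ when $x_1\le\alpha(x_J)$.
- We have $f_1=g$ on $E$, because for fixed $x_J$ the set $E$ is an interval starting at $\alpha(x_J)$. In particular, $f_1(x_1,0)<0$ for all $x_1$.
- If $x_J\ne0$, then $f_1\to\infty$ as $x_1\to\infty$, because $\partial_1f_1=1$ on $E'$.

We call $x$ feasible if $x\ge0$ and $f(x)\ge0$.

**Lemma 4.** *Let $x$ be feasible. Suppose that some $a\in\mathcal N$ satisfies $a_1=x_1f_1(x)$ and $a_j\le x_j^2$ for $j\in J$. Then $\nabla f(x)$ is a $P_*(\kappa)$-matrix, and it is positive definite if $\kappa=0$.*

*Proof.* Feasibility gives $x_1>\alpha(x_J)$. We claim that $R<Q(x_1)$.

Suppose not. Then $Q(\bar x_1)=R$ for some $\bar x_1\in(\alpha(x_J),x_1]$. Put $s=\Phi^{-1}(\bar x_1)$. Since $(\bar x_1,x_J)\in E$, the first identity in (8) gives
$$a_1\ge\bar x_1f_1(\bar x_1,x_J)=s.$$
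Moreover,
$$\sum_{j\in J}a_j\le\frac RK=\frac{(\sigma(s)^2-1)s}{K}=\frac{\delta(s)\,s}{1-\delta(s)}.$$
With $t=e^Ta\ge s$, it follows that $a_1/t\ge1-\delta(s)\ge1-\delta(t)$. This is impossible, because the supremum in Definition 2(c) is not attained.

Hence $x$ is interior to $E$. For $\xi\ne0$ and $\eta=\nabla f(x)\xi$, inequality (9) gives
$$\xi_1\eta_1+K\sum_{j\in J}\xi_j\eta_j>0.$$
Since $\xi_j\eta_j=\xi_j^2\ge0$ for $j\in J$, both assertions follow. □

**Theorem 2.** *Let $\mathcal N$ be a neighborhood for which (3) fails. Let $f$ be given by (10), and let $H(x,y)=y-f(x)$. Then the following statements hold.*

*(a) The mapping $f$ is $C^\infty$, and $\nabla f(x)$ is a $P$-matrix for every $x\in R^n$.*

*(b) $G$ maps $R^{2n}_{++}$ diffeomorphically onto $R^n_{++}\times R^n$. In particular, $\mathcal F(\mathcal N)\neq\emptyset$.*

*(c) $H$ is $\kappa$-regular on $\mathcal N$.*

*(d) Every feasible $x$ has a positive gap $t=x^Tf(x)$ and satisfies*
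$$x_1\ge\exp(-K/2)\,\Phi(t).$$
*In particular, (1) has no solution.*

*Proof.* The Jacobian is triangular with a positive diagonal. This proves (a), and it shows that $\nabla G$ is nonsingular on $R^{2n}_{++}$.

Consider the system $G(x,y)=(a,b)$ with $a>0$. For $j\in J$, the equation $x_j(x_j+b_j)=a_j$ has exactly one positive root. For the resulting $x_J$, the function $f_1(x)+b_1-a_1/x_1$ increases strictly from $-\infty$ to $\infty$ on $x_1>0$. This proves (b).

Statement (c) is Lemma 4 with $a=x\circ f(x)$.

For (d), let $x$ be feasible. Then $x_1>\alpha(x_J)$ and $AR\ge B$. The latter follows from $g(x)=f_1(x)\ge0$ if $R\le Q$, and from (8) if $R>Q$. Therefore
$$Kt\ge R\ge(\sigma-1)\tau>0.$$
If $\tau\le t$, then $x_1=\Phi(\tau)\ge\Phi(t)$. If $\tau>t$, then
$$\log\frac{\Phi(t)}{x_1}=\int_t^\tau\frac{\sigma(s)-1}{2s}\,ds\le\frac{\sigma(\tau)-1}2\cdot\frac\tau t\le\frac K2 .\qquad\square$$

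Statement (d) covers every feasible point, so no choice of feasible trajectory avoids the growth allowed by Theorem 1(b). The two theorems together give the criterion announced in §1.

**Corollary 1.** *For any neighborhood $\mathcal N$ and any $\kappa\ge0$, the following statements are equivalent:*

*(a) condition (3) holds;*

*(b) problem (1) is solvable for every $H$ as in §2 that is $\kappa$-regular on $\mathcal N$ and has $\mathcal F(\mathcal N)\ne\emptyset$;*

*(c) statement (b) holds for standard problems in which $f$ is $C^\infty$ and all its Jacobians are $P$-matrices.*

For instance, no wide neighborhood with a fixed $\gamma>0$ suffices. A wide neighborhood with $\gamma(t)=|\log t|^{-p}$ for small $t$, where $p>0$, suffices exactly when $p>1$.

**Example.** Let $n=2$ and $\kappa=0$, and take the wide neighborhood with $\gamma=18/25$. Then $\sigma=5/4$, and on $E$,
$$f(x)=\Big(\frac{4x_2^2}{x_1}-\frac{5}{4x_1^9},\ x_2\Big).$$
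The Jacobian of this formula is positive definite exactly when $x_1^8x_2^2<9/16$. The central path is given by $x_2^2=\mu$ and $x_1^8x_2^2=5/12$. It stays in that region and diverges like $\mu^{-1/8}$.

Condition (2) concerns all level sets of $H$, so one may ask whether it helps to impose the Jacobian condition at infeasible points as well. For a standard problem with $\kappa=0$ it does, since $f$ then becomes monotone on the whole orthant. For the implicit problems of Monteiro and Pang it does not.

**Proposition 1.** *Let $\mathcal N$ be a neighborhood for which (3) fails. There is a continuous $H:R^{2n}_+\to R^n$, smooth on $R^{2n}_{++}$, whose Jacobian has the mixed $P_*(\kappa)$-property at every $(x,y)>0$ with $x\circ y\in\mathcal N$, such that $\mathcal F(\mathcal N)\neq\emptyset$ and (1) has no solution.*

*Proof.* For $c\ge0$ and $w\in R^{n-1}\setminus\{0\}$, let $X(c,w)$ be the unique positive root of $f_1(X,w)=c/X$. It is smooth by the implicit function theorem. Since $f_1(\cdot,0)<0$, we have $X(c,w)\ge X(0,w)\to\infty$ as $w\to0$. Thus $1/X$ extends continuously by $0$ to $w=0$. Define
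$$w=\tfrac12(x_J+y_J),\qquad \rho=\frac{x_1}{X(x_1y_1,w)},\qquad H(x,y)=(\rho-1,\ y_J-x_J).$$
The strictly feasible points are those of Theorem 2. A solution of (1) would have $w=0$ and hence $\rho=0$, which is impossible.

Let $(x,y)>0$ and put $\hat x=(x_1/\rho,w)$. Then $f(\hat x)=(\rho y_1,w)$, so $\hat x$ is feasible for $f$. Along a null vector $(\xi,\eta)$ of $\nabla H(x,y)$, the derivative of $\rho$ vanishes and $\xi_J=\eta_J$. Hence
$$\nabla f(\hat x)\,(\xi_1/\rho,\ \xi_J)=(\rho\eta_1,\ \eta_J).$$
We also have $x_1y_1=\hat x_1f_1(\hat x)$ and $x_jy_j\le\hat x_j^2$ for $j\in J$. If $x\circ y\in\mathcal N$, Lemma 4 applies to $\hat x$ and yields (4). □

## 5. Maximal monotonicity.

A set $\Gamma\subseteq R^{2n}_{++}$ is a *$P_*(\kappa)$-set* if the difference of any two of its points satisfies (4). It is *maximal* if no larger subset of $R^{2n}_{++}$ has this property. For $\kappa=0$ these are the monotone sets and the restricted maximality of Monteiro and Pang. Their Theorem 6(b) states that a monotone set is maximal in this sense if it contains a solution of $x\circ y=a$ for every $a>0$.

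Our next result recovers the inequality in (2) when the Jacobian is monotone at all strictly feasible points. For continuous mappings with convex domains, local monotonicity is known to imply global monotonicity; see Khanh et al. (2024). The feasible set here need not be convex.

**Theorem 3.** *Let $H$ be $0$-regular on $R^n_{++}$, and let $M$ be a component of its strictly feasible set. Then the projection of $M$ onto the $(x,y)$-space is monotone and maximal.*

*Proof.* By Lemma 2, the coordinate $\theta$ on $M$ is a $C^1$ function $\Theta(v)$ of $v\in R^n_{++}$. By (4) and (5),
$$\|v\circ(\nabla\Theta(v)d)\|\le\|d\|\qquad\text{for all }d\in R^n. \tag{11}$$

Suppose that two points of the projection have a difference $(\xi,\eta)$ with $\xi^T\eta<0$. Let $(x(s),y(s))$, $0\le s\le1$, be the segment between them, with coordinates $(v(s),\theta(s))$. It lies in $R^{2n}_{++}$, although it need not be feasible. The numbers
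$$c_i=v_i^2\dot\theta_i=\tfrac12\big(y_i(s)\xi_i-x_i(s)\eta_i\big)$$
do not depend on $s$. Put $h=(\sum_ic_i^2/v_i^2)^{1/2}$. By (5), $\|\dot v\|^2-h^2=\xi^T\eta<0$.

The functions $\theta(s)$ and $\Theta(v(s))$ agree at both endpoints. So (11) and the Cauchy–Schwarz inequality give
$$\int_0^1h^2\,ds=\int_0^1c^T\dot\theta\,ds=\int_0^1c^T\nabla\Theta(v)\dot v\,ds\le\int_0^1h\|\dot v\|\,ds<\int_0^1h^2\,ds .$$
This contradiction proves monotonicity. Maximality follows from Lemma 2 and the result quoted above. □

Monteiro and Pang raised the question of whether their results could be reached through the theory of McLinden (1980) and Güler (1993). In that theory, a maximal monotone subset of $R^{2n}$ that meets $R^{2n}_{++}$ contains a positive solution of $x\circ y=a$ for every $a>0$. We end by showing that this route is closed for every $\kappa>0$, although the continuation argument of Lemma 2 still works.

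**Proposition 2.** *Let $n=3$ and $\kappa>0$. There is a finite $P_*(\kappa)$-set $\Gamma\subset R^6_{++}$ such that every $(x,y)>0$ with $x\circ y=e$ satisfies $(x-\bar x)\circ(y-\bar y)<0$ for some $(\bar x,\bar y)\in\Gamma$. Consequently, a maximal $P_*(\kappa)$-set containing $\Gamma$ contains no solution of $x\circ y=e$.*

*Proof.* Let $S\xi=(\xi_2-\xi_3,\ \xi_3-\xi_1,\ \xi_1-\xi_2)$. Let $\Xi_0$ consist of $-e$ and the three coordinate unit vectors, and put $\Xi=\Xi_0\cup(-\Xi_0)$. Inspection shows the following.

- For $\xi\in\Xi$ and each $i$, exactly one of $\xi_i$ and $(S\xi)_i$ is nonzero.
- As $\xi$ runs through $\Xi$, the vector $s=\xi-S\xi$ runs through $\{-1,1\}^3$. The four vectors $s$ arising from $\Xi_0$ sum to zero.
- If $\xi,\xi'\in\Xi$ and $\xi'\ne\pm\xi$, then $(\xi-\xi')\circ S(\xi-\xi')$ is nonzero and its coordinates sum to zero.

Put $c(\xi)=1$ on $\Xi_0$ and $c(\xi)=-1$ on $-\Xi_0$. To each pair $(\xi,p)\in\Xi\times R^3$ with $s^Tp<c(\xi)$, attach the open set
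$$O(\xi,p)=\{u\in[-\infty,\infty]^3:s_iu_i<s_ip_i\text{ for all }i\}.$$

These sets cover the compact space $[-\infty,\infty]^3$. If $u$ is finite, choose $\xi\in\Xi_0$ with $s^Tu\le0$ and take $p=u+s/4$. Otherwise choose $s$ with $s_iu_i=-\infty$ at every infinite coordinate. Take $p_i=u_i+s_i$ at the finite coordinates, and make $s_ip_i$ sufficiently negative at the others.

Fix a finite subcover and a small $\epsilon>0$. For each pair $(\xi,p)$ in the subcover, let $\Gamma$ contain the point with coordinates
$$(\bar x_i,\bar y_i)=\begin{cases}\big(1+\epsilon s_i,\ \exp(-\epsilon^2p_i)\big)&\text{if }\xi_i\ne0,\\[2pt] \big(\exp(\epsilon^2p_i),\ 1-\epsilon s_i\big)&\text{if }\xi_i=0.\end{cases}$$

Take two points of $\Gamma$, with labels $(\xi,p)$ and $(\xi',p')$, and let $q=(\bar x-\bar x')\circ(\bar y-\bar y')$. If $\xi'=\xi$, then $q=0$. If $\xi'=-\xi$, then
$$e^Tq=-2\epsilon^3(s^Tp+s'^Tp')+O(\epsilon^5),$$
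which is positive for small $\epsilon$ because $c(\xi)+c(\xi')=0$. In all other cases,
$$q=\epsilon^2(\xi-\xi')\circ S(\xi-\xi')+O(\epsilon^3),$$
and (4) holds for small $\epsilon$ because $K>1$. Thus $\Gamma$ is a $P_*(\kappa)$-set.

Finally, write a positive solution of $x\circ y=e$ as $x_i=\exp(\epsilon^2u_i)$, $y_i=\exp(-\epsilon^2u_i)$. Choose $(\xi,p)$ in the subcover with $u\in O(\xi,p)$. We may assume that $|\exp(\pm\epsilon^2p_i)-1|<\epsilon$ throughout the subcover. Then $s_i(x_i-\bar x_i)<0<s_i(y_i-\bar y_i)$ for every $i$, as required. □
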